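\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,noline]{algorithm2e}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[sort,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}^n}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\diam}{\textup{diam}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
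\newtheorem{example}{Example}

\title{Optimal Unbiased Differentially Private Estimation via Trimmed Smooth Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Noise calibrated to smooth sensitivity is the standard way to release a statistic under differential privacy (DP) without bias and with an accuracy that adapts to the data. This paper determines how accurate an unbiased release can be. For every bounded real-valued statistic and every $\epsilon\le1,$ we construct a single unbiased $\epsilon-$DP mechanism whose variance, at every dataset, is at most a universal constant times that of every other unbiased $\epsilon-$DP mechanism. The same mechanism is optimal in this sense for all higher moments at once. Up to constants, the optimal variance is $\epsilon^{-2}$ times the mean square of the local sensitivity at a geometrically distributed distance, and no fixed noise distribution scaled by smooth sensitivity attains it. It follows that every real-valued $\epsilon-$DP estimator, biased or not, can be replaced by a deterministic statistic plus symmetric noise, at a constant-factor cost in mean squared error. In $\rr^d,$ we show that every bounded statistic has such a uniformly optimal mechanism for the $p^{\textrm{th}}$ moment if and only if $p>d.$ We also prove lower bounds for approximate DP mechanisms with log-concave outputs, and we apply the results to estimators based on statistical depth.
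\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

The first mechanisms for differential privacy (DP) added noise scaled to the largest influence that one record can have on a statistic \citep{dwork2006calibrating}. For medians, regression coefficients, and many other statistics, this influence is much smaller at typical datasets than in the worst case, and \cite{nissim2007smooth} introduced smooth sensitivity to take advantage of this. Other adaptive mechanisms have been developed since, but adding centered noise has a property that most of them lack: the output is unbiased conditional on the data. This matters when estimates for many small areas are published and later averaged, as with the tract-level regressions of \cite{chetty2018opportunity}, because averaging reduces noise but does not reduce a common bias. For this reason \cite{cumings2022} uses smooth sensitivity and log-concave noise to release the Tukey median and the deepest regression. Those mechanisms need a bounded set of feasible estimates, and the simulations in that paper suggest that this set can grow exponentially in the sample size at no cost in accuracy. That work leaves open how much noise an unbiased release requires, and whether any one mechanism is best at all datasets.

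This paper answers both questions, up to a constant factor, for every real-valued statistic $f$ under pure DP with $\epsilon\le 1.$ Let $A^{(k)}(D)$ be the largest local sensitivity of $f$ among the datasets within $k$ substitutions of $D.$ We show that the least variance at $D$ of an unbiased $\epsilon-$DP release of $f$ is, up to universal constants,
\begin{align} \label{eq:formula}
    \frac{1}{\epsilon^2}\,\EE\big[A^{(K)}(D)^2\big], \qquad\text{where } P(K\geq k)=e^{-\epsilon k} \text{ for } k=0,1,\dots,
\end{align}
and that one mechanism attains this value at all datasets simultaneously. Thus every bounded statistic has an approximate analogue of a uniformly minimum variance unbiased estimator. The main result, Theorem \ref{thm:main}, shows that the same mechanism is also optimal, up to a constant rescaling of the error, for every convex loss that grows at least quadratically.

The comparison is made at the same value of $\epsilon.$ This is the main difficulty, since dividing $\epsilon$ by any constant larger than one can increase (\ref{eq:formula}) by an unbounded factor. In particular, no fixed noise distribution scaled by smooth sensitivity is optimal. Our mechanism starts from such a distribution, trims the part of its tail that no other dataset makes necessary, and returns the trimmed mass to the center, where some of the privacy-loss budget is unused.

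The result also applies to biased mechanisms, because each of them is unbiased for its own mean. It shows that adding symmetric noise to a deterministic statistic is a complete method of pure DP estimation of a real parameter, up to a constant factor in mean squared error.

We then find the limits of this result. In $\rr^d,$ uniform optimality for the $p^{\textrm{th}}$ moment is always possible if and only if $p>d,$ so for the variance it is always possible only when $d=1.$ Under approximate DP it is impossible without a restriction on the output distribution. If the output is log-concave and $\delta$ is small, approximate DP gives no improvement on our pure DP mechanism beyond a factor that depends on $d.$

Section \ref{sec:preliminaries} gives definitions and reviews earlier work. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:mech} constructs the mechanism, proves its optimality, and treats higher dimensions and approximate DP. Section \ref{sec:depth} applies the results to depth-based estimators, and Section \ref{sec:discussion} lists open problems.

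\subsection{Notation}

We write $\DD$ for the set of datasets with $n$ records from an arbitrary domain, and $h(D,D')$ for the least number of substitutions of records that turn $D$ into $D'.$ Two datasets are \textit{neighbors} if $h(D,D')=1.$ A \textit{statistic} is any function $f:\DD\to\rr^d.$ We fix an arbitrary norm $\norm{\cdot}$ on $\rr^d$ and scale Lebesgue measure so that its unit ball has volume one. Points of $\rr^d$ are written in bold, and $\bx[i]$ is a coordinate of $\bx.$ We let $t_+=\max(t,0),$ and $\norm{X}_{L^r}=(\EE\norm{X}^r)^{1/r}$ for a random vector or number $X.$ The relation $\asymp$ means equality up to universal constant factors. Throughout, $0<\epsilon\leq 1,$ so that $e^\epsilon-1\leq 2\epsilon,$ and $K$ is the geometric random variable in (\ref{eq:formula}).

\section{Preliminaries} \label{sec:preliminaries}

\subsection{Differential Privacy}

A mechanism $M$ assigns to each dataset $D$ the distribution of a random vector $M(D)\in\rr^d.$

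\begin{definition}
\citep{dwork2006calibrating,dwork2006our} The mechanism $M$ is $(\epsilon,\delta)-$DP if $P(M(D)\in B)\leq e^\epsilon P(M(D')\in B)+\delta$ for all neighbors $D,D'$ and all Borel sets $B.$ It is (pure) $\epsilon-$DP if this holds with $\delta=0.$
\end{definition}

\begin{definition}
The mechanism $M$ is \textit{unbiased} for $f$ if $\EE\norm{M(D)}<\infty$ and $\EE M(D)=f(D)$ for every $D\in\DD.$
\end{definition}

Applying the definition of $\epsilon-$DP along a path of neighbors gives \textit{group privacy}: for every measurable $\varphi\geq0,$
\begin{align} \label{eq:group}
    \EE\varphi(M(D'))\leq e^{\epsilon h(D,D')}\,\EE\varphi(M(D)).
\end{align}
Since $h\leq n,$ the mean of an $\epsilon-$DP mechanism is a bounded function of $D$ whenever it exists. Only bounded statistics can therefore have unbiased $\epsilon-$DP releases. Constant statistics can be released exactly, so we assume from now on that $f$ is bounded and not constant.

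\subsection{Smooth Sensitivity}

\begin{definition}
\citep{nissim2007smooth} The \textit{local sensitivity} of $f,$ its \textit{local sensitivity at distance $k,$} and its \textit{$\beta-$smooth sensitivity} are
\begin{align*}
    LS(D)=\sup_{h(D,D')=1}\norm{f(D')-f(D)},\qquad A^{(k)}(D)=\sup_{h(D,D')\leq k}LS(D'),\qquad S_\beta(D)=\sup_{k\geq0}e^{-\beta k}A^{(k)}(D).
\end{align*}
\end{definition}

In applications $A^{(k)}$ is often replaced by an upper bound of the following kind, of which $A^{(k)}$ itself is an example.

\begin{definition} \label{def:bound}
\citep{nissim2007smooth} A bounded family of numbers $\tA^{(k)}(D),$ nondecreasing in $k,$ is a \textit{sensitivity bound} for $f$ if $LS(D)\leq\tA^{(0)}(D)$ and $\tA^{(k)}(D)\leq\tA^{(k+1)}(D')$ for all $k\geq 0$ and all neighbors $D,D'.$
\end{definition}

Our upper and lower bounds are both expressed through the random variable $R^{(K)}(D),$ where
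\begin{align} \label{eq:R}
    R^{(k)}(D)=\omega^{(k)}(D)+\frac{A^{(k)}(D)}{\epsilon},\qquad \omega^{(k)}(D)=\sup_{h(D,D')\leq k}\norm{f(D')-f(D)}.
\end{align}
We will use three elementary facts about $K.$

\begin{lemma} \label{lem:geom}
For any nonnegative sequence $(a_k),$ integer $j\geq0,$ $r\geq1,$ and $\theta\in[0,1),$
\begin{align*}
    (i)\;\; \EE a_{K+j}\leq e^{\epsilon j}\,\EE a_K,\qquad (ii)\;\; \Big\lVert\sum_{i<K}a_i\Big\rVert_{L^r}\leq\frac{r}{\epsilon}\norm{a_K}_{L^r},\qquad (iii)\;\; \EE e^{\theta\epsilon K}\leq\frac{1}{1-\theta}.
\end{align*}
\end{lemma}
\begin{proof}
Conditional on $K\geq j,$ the variable $K-j$ has the distribution of $K.$ This gives $(i),$ and it shows that the $j^{\textrm{th}}$ term of $\sum_{i<K}a_i=\sum_{j\geq1}a_{K-j}\mathbf{1}\{K\geq j\}$ has $L^r$ norm $e^{-\epsilon j/r}\norm{a_K}_{L^r}.$ Minkowski's inequality then gives $(ii).$ The expectation in $(iii)$ is $(1-e^{-\epsilon})/(1-e^{-(1-\theta)\epsilon}),$ and the bound follows from the concavity of $t\mapsto1-e^{-t}.$
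\end{proof}

\subsection{Loss Functions}

\begin{definition}
For $p>1,$ let $\LL_p$ be the set of convex functions $\ell:[0,\infty)\to[0,\infty)$ such that $\ell(0)=0$ and $\ell(t)/t^p$ is nondecreasing on $(0,\infty).$
\end{definition}

For example, $\LL_2$ contains $t^r$ for all $r\geq2,$ as well as $\cosh(t)-1$ and $\exp(t^2)-1.$ The class $\LL_p$ is closed under rescaling of the argument. Also, $b\,\ell(t)\leq\ell(bt)$ for $b\geq1,$ so constant factors can be moved inside $\ell.$

\subsection{Related Literature} \label{sec:related}

\cite{nissim2007smooth} obtain pure DP from smooth sensitivity by using noise with polynomial tails, and our starting density is of this type. Better noise distributions were found by \cite{bun2019average} and \cite{hladik2024}, and \cite{cumings2022} enlarges the admissible $\beta$ for Laplace noise. All of these works scale a fixed distribution. We are not aware of an earlier result showing that a form of smooth sensitivity is necessary for arbitrary unbiased mechanisms.

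The closest work is that of \cite{asi2020near}. They prove lower bounds at each dataset, for a local minimax risk and for unbiased mechanisms, in terms of the modulus $\omega^{(k)}.$ They also show that the inverse sensitivity mechanism nearly attains these bounds for a large class of statistics. Our use of group privacy and of $\omega^{(k)}$ follows theirs. However, the inverse sensitivity mechanism is generally biased. Example \ref{ex:median} shows that the error of every unbiased mechanism can exceed the modulus at distance $1/\epsilon$ by a factor of order $1/\epsilon.$

For means, \cite{nikolov2024} show that Gaussian noise is nearly optimal among unbiased mechanisms under concentrated and approximate DP. The first step of our lower bound is an $L^1$ form of the two-point argument used there. \cite{kamath2023} study the tradeoff between bias and variance for population means, and the debiasing device at the start of Section \ref{sec:approx} is taken from their work. \cite{ghosh2012} give a mechanism for a counting query that is exactly optimal, after post-processing, for all monotone losses and all priors. \cite{brenner2014} show that such mechanisms fail to exist already for sums and histograms. Our notion of optimality is different: it fixes the mean and allows a constant factor, and it can be achieved for every bounded real statistic.

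Conversions between private estimators and robust or stable ones are given by \cite{asi2023robust}, \cite{hopkins2023}, and \cite{chakraborty2026}. In general these lose factors that are logarithmic or that depend on the range, whereas Corollary \ref{cor:complete} loses a universal constant. Finally, \cite{borgs2018} take an envelope of densities over datasets in order to extend private mechanisms. We use a related envelope, but we cannot renormalize it as they do, because that step doubles $\epsilon.$

\section{Lower Bounds for Unbiased Mechanisms} \label{sec:lower}

An unbiased mechanism must move its mean by $LS(D')$ between $D'$ and a neighbor while changing probabilities by a factor of only $e^{\epsilon}.$ Its output at $D'$ must therefore have a spread of order $LS(D')/\epsilon,$ and group privacy carries part of this spread to $D.$ The second part of the next theorem shows that the contributions from different distances add up.

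\begin{theorem} \label{thm:lower}
Suppose $M$ is $\epsilon-$DP and unbiased for $f.$ Fix $D\in\DD,$ and let $X=\norm{M(D)-f(D)}.$ For every nondecreasing convex $\ell:[0,\infty)\to[0,\infty)$ and every $k\geq0,$
\begin{align} \label{eq:lower1}
    \EE\ell(X)\geq e^{-\epsilon k}\,\ell\big(R^{(k)}(D)/3\big).
\end{align}
Also, for every $p>1$ and $\ell\in\LL_p,$
\begin{align} \label{eq:lower2}
    \EE\ell(X)\geq(p-1)\,\EE\ell\big(R^{(K)}(D)/6\big).
\end{align}
\end{theorem}
\begin{proof}
Let $D',D''$ be neighbors, with output distributions $\mu',\mu''.$ Privacy gives $\lvert d\mu''/d\mu'-1\rvert\leq2\epsilon,$ and unbiasedness gives
\begin{align*}
    f(D'')-f(D')=\int(\bx-f(D))\Big(\frac{d\mu''}{d\mu'}(\bx)-1\Big)\,d\mu'(\bx).
\end{align*}
Hence $\EE\norm{M(D')-f(D)}\geq LS(D')/(2\epsilon).$ By Jensen's inequality the same expectation is at least $\norm{f(D')-f(D)}.$ Therefore
\begin{align*}
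    \sup_{h(D,D')\leq k}\EE\norm{M(D')-f(D)}\geq\max\Big(\omega^{(k)}(D),\frac{A^{(k)}(D)}{2\epsilon}\Big)\geq\frac{R^{(k)}(D)}{3}.
\end{align*}
If $h(D,D')\leq k,$ then (\ref{eq:group}) and Jensen's inequality give $\EE\ell(X)\geq e^{-\epsilon k}\ell(\EE\norm{M(D')-f(D)}).$ Taking the supremum over $D'$ proves (\ref{eq:lower1}).

Next, we claim that for all $t>0,$
\begin{align} \label{eq:weak}
    P\big(R^{(K)}(D)>6t\big)\leq\EE(X-t)_+/t.
\end{align}
If the left side is positive, it equals $e^{-\epsilon k}$ for the least $k$ with $R^{(k)}(D)>6t,$ and the claim is (\ref{eq:lower1}) applied to $x\mapsto(x-t)_+.$ We integrate (\ref{eq:weak}) as in the proof of Doob's maximal inequality. For $\ell\in\LL_p,$
\begin{align*}
    \EE\ell\big(R^{(K)}(D)/6\big)\leq\EE\int_0^X\ell'(t)\Big(\frac{X}{t}-1\Big)dt=\EE\Big[X\int_0^X\frac{\ell(t)}{t^2}\,dt\Big]\leq\frac{\EE\ell(X)}{p-1}.
\end{align*}
The equality is an integration by parts. Both the vanishing of its boundary term at zero and the last inequality follow from $\ell(t)\leq\ell(X)(t/X)^p$ for $t\leq X.$
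\end{proof}

\section{Trimmed Smooth Sensitivity Mechanisms} \label{sec:mech}

The first two subsections construct the mechanism and show that it matches Theorem \ref{thm:lower}. The last two consider moments of order at most $d$ and approximate DP.

\subsection{Construction}

Fix $p>d,$ and let
\begin{align*}
    \nu=\frac{2d+p}{3},\qquad q=\frac{d+2p}{3},\qquad\kappa=\frac{1-\nu/q}{2},\qquad a=\frac{d+\nu}{\kappa},\qquad\beta=\frac{\epsilon}{q}.
\end{align*}
Then $1\leq d<\nu<q<p,$ $0<\kappa<1/2,$ $a>1,$ and $d\beta<\epsilon.$ In this subsection and the next, $C,C_1,C_2$ denote constants that depend only on $d$ and $p,$ and $C$ may change from line to line.

Given a sensitivity bound $\tA,$ define the scales
\begin{align*}
    \sigma_k(D)=\frac{a}{\epsilon}\sup_{j\geq0}e^{-\beta j}\tA^{(k+j)}(D),\qquad\sigma(D)=\sigma_0(D).
\end{align*}
They are nondecreasing in $k.$ For neighbors $D,D',$ Definition \ref{def:bound} implies
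\begin{align} \label{eq:sigma}
    \sigma(D)\leq e^\beta\sigma(D'),\qquad\sigma_k(D)\leq\sigma_{k+1}(D'),\qquad\norm{f(D)-f(D')}\leq\epsilon\sigma(D)/a.
\end{align}
Since $f$ is not constant, (\ref{eq:sigma}) also shows that $\sigma$ is positive everywhere.

Let $g(\by)=c_0(1+\norm{\by})^{-d-\nu},$ where $c_0$ makes $g$ a probability density. By our scaling of Lebesgue measure, $c_0$ depends only on $d$ and $p.$ Since $\nu>1,$ this density has a finite first moment, and its mean is zero. We start from the conventional smooth sensitivity density
\begin{align*}
    g_D(\bx)=\sigma(D)^{-d}g(\by),\qquad\text{where }\by=\frac{\bx-f(D)}{\sigma(D)}.
\end{align*}
Its tail is heavy enough to protect against a scale that grows by $e^\beta$ with every further substitution, whether or not this growth occurs. The next definition records the changes in center and scale that do have to be considered.

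\begin{definition} \label{def:walk}
A \textit{walk system} assigns to each $D$ a set $\WW(D)$ of finite sequences $(\bz_0,u_0),\dots,(\bz_k,u_k)$ in $\rr^d\times(0,\infty),$ called \textit{walks}, which start at $(\bz_0,u_0)=(f(D),\sigma(D))$ and have the following properties.
\begin{enumerate}
    \item[(W1)] The sequence with $k=0$ belongs to $\WW(D).$
    \item[(W2)] If $D'$ is a neighbor of $D,$ then placing $(f(D'),\sigma(D'))$ before a walk in $\WW(D)$ gives a walk in $\WW(D').$
    \item[(W3)] Every walk satisfies $u_{i-1}\leq e^\beta u_i$ and $\norm{\bz_i-\bz_{i-1}}\leq\epsilon u_i$ for $1\leq i\leq k.$
\end{enumerate}
\end{definition}

Algorithm \ref{alg:trim} describes the mechanism. It uses a constant $\rho\geq32,$ which is chosen in Lemma \ref{lem:privacy}, along with
\begin{align*}
    \eta=\int_{\norm{\by}\geq\rho/4}(1+\norm{\by})\,g(\by)\,d\by\qquad\text{and}\qquad\tau(\by)=(d+1)(1-\norm{\by})_+.
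\end{align*}
Note that $\eta\to0$ as $\rho\to\infty,$ at a rate that depends only on $d$ and $p.$ The function $\tau$ is a symmetric probability density, and both its maximum and its Lipschitz constant equal $d+1.$

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Output}{return}
\SetKwInOut{Input}{input}
\Input{$(D,f,\tA,\WW,\epsilon,p)$}
\tcp{Cap the density; the supremum of the empty set is zero:}
$F_D(\bx)\gets\sup\big\{c_0e^{-\epsilon k}u_k^{-d}\;:\;(\bz_i,u_i)_{i=0}^k\in\WW(D),\;\norm{\bx-\bz_k}<\rho u_k\big\}$\;
\tcp{Find the mass and first moment of the trimmed part, with $\by=(\bx-f(D))/\sigma(D)$:}
$\Delta_D\gets g_D-\min(g_D,F_D)$\;
$m_0\gets\int\Delta_D(\bx)\,d\bx,\qquad\bmm_1\gets\int\by\,\Delta_D(\bx)\,d\bx$\;
\tcp{Restore both near the center:}
$w_D(\bx)\gets\sigma(D)^{-d}\big[(m_0-\eta)\,\tau(\by)+\eta\,\tau(\by-\bmm_1/\eta)\big]$\;
\Output{a draw from the density $\pi_D=\min(g_D,F_D)+w_D$}
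\caption{TrimmedSmoothSensitivity} \label{alg:trim}
\end{algorithm}

\begin{lemma} \label{lem:privacy}
There is a $\rho\geq32,$ depending only on $d$ and $p,$ such that Algorithm \ref{alg:trim} is well defined, unbiased for $f,$ and $\epsilon-$DP, for every sensitivity bound and every walk system.
\end{lemma}
\begin{proof}
The function $F_D$ is lower semicontinuous, and hence measurable. By (W1), $F_D\geq c_0\sigma(D)^{-d}\geq g_D$ where $\norm{\by}<\rho,$ so $\Delta_D$ vanishes there. Since $0\leq\Delta_D\leq g_D,$ we have $0\leq m_0\leq\eta$ and $\norm{\bmm_1}\leq\eta.$ Thus $w_D$ is supported on $\{\norm{\by}\leq2\},$ and $\lvert w_D\rvert\leq(d+1)\eta\,\sigma(D)^{-d}.$ Also, $\int w_D\,d\bx=m_0$ and $\int\by\,w_D\,d\bx=\bmm_1.$ It follows that $\pi_D=g_D-\Delta_D+w_D$ has integral one and mean $f(D).$ It remains to prove that $\pi_D\geq 0$ and that the mechanism is private.

Fix neighbors $D,D'.$ We write $\sigma=\sigma(D),$ and we use primes for the quantities that belong to $D'.$ We have
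\begin{align*}
    \log g_D(\bx)=\log c_0+\nu\log\sigma-(d+\nu)\log(\sigma+\norm{\bx-f(D)}).
\end{align*}
By (\ref{eq:sigma}), replacing $f(D)$ with $f(D')$ changes this expression by at most $(d+\nu)\epsilon/a=\kappa\epsilon.$ Its derivative with respect to $\log\sigma$ lies in $[-d,\nu],$ so then replacing $\sigma$ with $\sigma'$ changes it by at most $\nu\beta=(1-2\kappa)\epsilon.$ Hence
\begin{align} \label{eq:slack}
    \lvert\log g_D-\log g_{D'}\rvert\leq(1-\kappa)\epsilon.
\end{align}
By (W2), $F_D\leq e^\epsilon F_{D'}$ and $F_{D'}\leq e^\epsilon F_D,$ and therefore
\begin{align} \label{eq:min}
    e^{-\epsilon}\min(g_D,F_D)\leq\min(g_{D'},F_{D'})\leq e^\epsilon\min(g_D,F_D).
\end{align}

Next we show that the correction changes slowly. The standardized coordinates of a point $\bx$ satisfy $\by'=(\sigma/\sigma')\by+(f(D)-f(D'))/\sigma',$ so (\ref{eq:sigma}) gives
\begin{align} \label{eq:y}
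    \norm{\by'-\by}\leq2\epsilon(1+\norm{\by}),\qquad\norm{\by'}\leq3\norm{\by}+1,\qquad\norm{\by}\leq3\norm{\by'}+1.
\end{align}
In particular, $\Delta_D$ and $\Delta_{D'}$ both vanish where $\norm{\by}<\rho/4.$ Elsewhere, (\ref{eq:slack}) and (\ref{eq:min}) give $\lvert\Delta_D-\Delta_{D'}\rvert\leq4\epsilon g_D$ and $\Delta_{D'}\leq3g_D.$ By the definition of $\eta,$
\begin{align} \label{eq:moments}
    \lvert m_0-m_0'\rvert\leq4\epsilon\eta,\qquad\norm{\bmm_1-\bmm_1'}\leq\int\norm{\by}\,\lvert\Delta_D-\Delta_{D'}\rvert\,d\bx+\int\norm{\by-\by'}\,\Delta_{D'}\,d\bx\leq10\epsilon\eta.
\end{align}

Where $\norm{\by}>7,$ both $w_D$ and $w_{D'}$ vanish by (\ref{eq:y}). There $\pi_D$ and $\pi_{D'}$ are nonnegative, and (\ref{eq:min}) is the required comparison between them.

Now suppose $\norm{\by}\leq7<\rho/4.$ Then $\pi_D=g_D(1+v)$ and $\pi_{D'}=g_{D'}(1+v'),$ where $v=w_D/g_D$ and $v'=w_{D'}/g_{D'}.$ By (\ref{eq:y}), (\ref{eq:moments}), and the Lipschitz property of $\tau,$ the bracketed terms in the definitions of $w_D$ and $w_{D'}$ differ by at most $46(d+1)\epsilon\eta.$ Also, $\lvert(\sigma/\sigma')^d-1\rvert\leq2\epsilon,$ because $d\beta<\epsilon.$ Hence $\lvert w_D-w_{D'}\rvert\leq48(d+1)\epsilon\eta\,\sigma^{-d}.$ Using (\ref{eq:slack}) and $g_D\geq c_08^{-d-\nu}\sigma^{-d},$ we obtain
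\begin{align*}
    \lvert v\rvert,\lvert v'\rvert\leq C\eta\qquad\text{and}\qquad\lvert v-v'\rvert\leq C\epsilon\eta,
\end{align*}
where $C$ does not depend on $\rho.$ Choose $\rho$ so that $C\eta\leq\kappa/2.$ Then $1+v$ and $1+v'$ are at least $1/2,$ so both densities are positive, and $\lvert\log(1+v)-\log(1+v')\rvert\leq2\lvert v-v'\rvert\leq\kappa\epsilon.$ Adding (\ref{eq:slack}) gives $\lvert\log\pi_D-\log\pi_{D'}\rvert\leq\epsilon.$
\end{proof}

We fix this value of $\rho.$ The next lemma bounds the error in terms of how far the walks can travel. The cap is a supremum over many walks, and the lemma shows that their number does not matter.

\begin{lemma} \label{lem:accuracy}
Fix $D,$ and suppose that $(b_k)$ is a nondecreasing sequence such that every walk in $\WW(D)$ satisfies $\norm{\bz_i-\bz_0}\leq b_i$ and $u_i\leq\sigma_i(D)$ for all $i.$ Let $r_k=b_k+\tA^{(k)}(D)/\epsilon.$ Then the output $M(D)$ of Algorithm \ref{alg:trim} satisfies
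\begin{align*}
    \EE\ell(\norm{M(D)-f(D)})\leq\EE\ell(Cr_K)\qquad\text{for all }\ell\in\LL_p.
\end{align*}
\end{lemma}
\begin{proof}
Let $T_k=b_k+\rho\sigma_k(D),$ which is nondecreasing in $k.$ We first show that if $t=\norm{\bx-f(D)}\geq2\rho\sigma(D),$ then
\begin{align} \label{eq:tail}
    F_D(\bx)\leq Ct^{-d}\,P(T_K>t/2).
\end{align}
Consider a walk with $\norm{\bx-\bz_k}<\rho u_k.$ The number $\norm{\bz_i-\bz_0}+\rho u_i$ is at most $t/2$ for $i=0,$ and it exceeds $t$ for $i=k.$ Let $j\in\{1,\dots,k\}$ be the first index at which it exceeds $t/2.$ Then $T_j>t/2,$ so $e^{-\epsilon j}\leq P(T_K>t/2).$ Since $\norm{\bz_{j-1}-\bz_0}\leq t/2,$ property (W3) gives
\begin{align*}
    \frac t2\leq\norm{\bx-\bz_{j-1}}\leq\rho u_k+\epsilon\sum_{i=j}^ke^{\beta(k-i)}u_k\leq(\rho+q)\,e^{\beta(k-j+1)}u_k.
\end{align*}
As $d\beta<\epsilon,$ it follows that
\begin{align*}
    e^{-\epsilon k}u_k^{-d}\leq\Big(\frac{2(\rho+q)}{t}\Big)^de^{-\epsilon k}e^{\epsilon(k-j+1)}\leq Ct^{-d}e^{-\epsilon j},
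\end{align*}
which proves (\ref{eq:tail}).

In the region where (\ref{eq:tail}) holds, $w_D=0,$ so $\pi_D\leq F_D.$ The ball of radius $t$ has volume $t^d,$ and convexity gives $\ell(t)/t\leq\ell'(t)$ almost everywhere. Therefore
\begin{align} \label{eq:T}
    \EE\ell(\norm{M(D)-f(D)})\leq\ell(2T_0)+C\int_0^\infty\frac{\ell(t)}{t}\,P(2T_K>t)\,dt\leq(1+C)\,\EE\ell(2T_K).
\end{align}

It remains to compare $T_K$ with $r_K.$ By the definition of $\sigma_k,$ we have $T_k\leq(1+\rho a)\sup_{j\geq0}e^{-\beta j}r_{k+j}.$ Since $\ell\in\LL_p$ and $(r_k)$ is nondecreasing, for every $j\geq0,$
\begin{align*}
    \ell(e^{-\beta j}r_{k+j})\leq e^{-p\beta j}\ell(r_{k+j})\leq(1-e^{-p\beta})\sum_{i\geq0}e^{-p\beta i}\ell(r_{k+i}).
\end{align*}
The right side does not depend on $j.$ By Lemma \ref{lem:geom}$(i)$ and $\epsilon=q\beta,$
\begin{align*}
    \EE\ell\Big(\sup_{j\geq0}e^{-\beta j}r_{K+j}\Big)\leq\frac{1-e^{-p\beta}}{1-e^{-(p-q)\beta}}\,\EE\ell(r_K)\leq\frac{p}{p-q}\,\EE\ell(r_K).
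\end{align*}
Apply this to the loss $t\mapsto\ell(2(1+\rho a)t),$ combine the result with (\ref{eq:T}), and move the constant factors inside $\ell.$
\end{proof}

\subsection{Optimality}

We can now prove the main result. The competing mechanism in this theorem may be designed for the particular dataset and loss at which the comparison is made.

\begin{theorem} \label{thm:main}
Suppose $p>d$ and $0<\epsilon\leq1.$ For every bounded statistic $f:\DD\to\rr^d,$ there is an unbiased $\epsilon-$DP mechanism $M^\star$ with the following property. For every unbiased $\epsilon-$DP mechanism $M,$ every $D\in\DD,$ and every $\ell\in\LL_p,$
\begin{align*}
    \EE\ell\big(\norm{M^\star(D)-f(D)}\big)\leq\EE\ell\big(C_1R^{(K)}(D)\big)\leq\EE\ell\big(C_2\norm{M(D)-f(D)}\big),
\end{align*}
where $C_1$ and $C_2$ depend only on $d$ and $p.$ In particular, $\norm{M^\star(D)-f(D)}_{L^r}\leq C_2\norm{M(D)-f(D)}_{L^r}$ for all $r\geq p.$
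\end{theorem}
\begin{proof}
Take $\tA=A.$ Let $\WW(D)$ consist of the sequences $(f(D_i),\sigma(D_i))_{i=0}^k$ for which $D_0=D$ and consecutive datasets are neighbors. Properties (W1) and (W2) are immediate, and (W3) follows from (\ref{eq:sigma}). Let $M^\star$ be Algorithm \ref{alg:trim} with these inputs. It is unbiased and $\epsilon-$DP by Lemma \ref{lem:privacy}.

Along a walk, $\norm{f(D_i)-f(D)}\leq\omega^{(i)}(D),$ and $\sigma(D_i)\leq\sigma_i(D)$ by (\ref{eq:sigma}). Lemma \ref{lem:accuracy} with $b_k=\omega^{(k)}(D)$ gives the first inequality. For the second, let $b=\max(1,1/(p-1))$ and $C_2=6bC_1.$ Applying (\ref{eq:lower2}) to $t\mapsto\ell(C_2t)$ gives
\begin{align*}
    \EE\ell\big(C_2\norm{M(D)-f(D)}\big)\geq(p-1)\,\EE\ell\big(bC_1R^{(K)}(D)\big)\geq\EE\ell\big(C_1R^{(K)}(D)\big).
\end{align*}
\end{proof}

The mechanism $M^\star$ depends on the values of $f$ at all datasets. The next variant needs only the numbers that are already computed for a smooth sensitivity mechanism.

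\begin{theorem} \label{thm:additive}
Suppose $p>d,$ and let $\tA$ be a sensitivity bound for $f.$ There is an unbiased $\epsilon-$DP mechanism $\widetilde M(D)=f(D)+\bZ$ such that the distribution of $\bZ$ is symmetric about zero, depends on $D$ only through the sequence $(\tA^{(k)}(D))_{k\geq0},$ and satisfies
\begin{align*}
    \norm{\bZ}_{L^r}\leq\frac{C(r+1)}{\epsilon}\,\norm{\tA^{(K)}(D)}_{L^r}\qquad\text{for all }r\geq p.
\end{align*}
\end{theorem}
\begin{proof}
Let $\WW(D)$ consist of all finite sequences that start at $(f(D),\sigma(D)),$ satisfy (W3), and satisfy
\begin{align*}
    \norm{\bz_i-\bz_{i-1}}\leq\tA^{(i-1)}(D)\quad\text{and}\quad u_i\leq\sigma_i(D)\qquad\text{for all }i\geq1.
\end{align*}
Only (W2) needs to be checked. The new first step, from $(f(D'),\sigma(D'))$ to $(f(D),\sigma(D)),$ is allowed by (\ref{eq:sigma}) and by $LS(D')\leq\tA^{(0)}(D').$ The index of each later step increases by one, and the step remains allowed because $\tA^{(i-1)}(D)\leq\tA^{(i)}(D')$ and $\sigma_i(D)\leq\sigma_{i+1}(D').$

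Let $\widetilde M$ be Algorithm \ref{alg:trim} with these inputs, so that Lemma \ref{lem:privacy} applies. After centering at $f(D),$ the set $\WW(D)$ depends only on $(\tA^{(k)}(D))_{k\geq0}$ and is invariant under a change of sign of all the $\bz_i.$ Thus $F_D$ is symmetric about $f(D),$ $\bmm_1=\boldsymbol{0},$ and $\bZ$ has the stated form. The moment bound follows from Lemma \ref{lem:accuracy}, with $b_k=\sum_{i<k}\tA^{(i)}(D),$ and Lemma \ref{lem:geom}$(ii).$
\end{proof}

\begin{corollary} \label{cor:variance}
Suppose $d=1,$ and let $\widetilde M$ be the mechanism of Theorem \ref{thm:additive} with $p=2$ and $\tA=A.$ For every unbiased $\epsilon-$DP mechanism $M$ and every $D,$
\begin{align*}
    \Var\,M(D)\geq\frac{\EE[A^{(K)}(D)^2]}{36\,\epsilon^2}\qquad\text{and}\qquad\Var\,\widetilde M(D)\leq C\,\frac{\EE[A^{(K)}(D)^2]}{\epsilon^2},
\end{align*}
where $C$ is a universal constant.
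\end{corollary}
\begin{proof}
Use (\ref{eq:lower2}) with $\ell(t)=t^2,$ and Theorem \ref{thm:additive} with $r=2.$
\end{proof}

The next corollary makes no assumption of unbiasedness. It reduces the design of a pure DP estimator to the choice of a deterministic statistic.

\begin{corollary} \label{cor:complete}
Let $M$ be any real-valued $\epsilon-$DP mechanism with a finite mean, and let $f(D)=\EE M(D).$ The mechanism $\widetilde M$ of Corollary \ref{cor:variance} has the same mean as $M,$ and
\begin{align*}
    \EE(\widetilde M(D)-\theta)^2\leq C\,\EE(M(D)-\theta)^2\qquad\text{for all }D\in\DD\text{ and }\theta\in\rr,
\end{align*}
where $C$ is universal. Consequently, if $\DD$ is countable, $\mathcal{T}$ is any set of distributions on $\DD,$ and $\theta:\mathcal{T}\to\rr$ is any parameter, then
\begin{align*}
    \inf_{M}\sup_{T\in\mathcal{T}}\EE\big(M(D)-\theta(T)\big)^2\;\asymp\;\inf_f\sup_{T\in\mathcal{T}}\EE\Big[\big(f(D)-\theta(T)\big)^2+\frac{A^{(K)}(D)^2}{\epsilon^2}\Big].
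\end{align*}
Here $D\sim T$ is independent of $K,$ the first infimum is over all $\epsilon-$DP mechanisms, and the second is over all bounded statistics $f,$ with $A^{(k)}$ computed from $f.$
\end{corollary}
\begin{proof}
By (\ref{eq:group}), $f$ is bounded, and $M$ is unbiased for it. If $f$ is constant, take $\widetilde M=f.$ Both claims follow from Corollary \ref{cor:variance} and the identity $\EE(M(D)-\theta)^2=(f(D)-\theta)^2+\Var\,M(D),$ since a mechanism without a finite mean has infinite risk. Countability is assumed only to avoid questions of measurability in $D.$
\end{proof}

\begin{remark} \label{rem:fixed}
The shape of the noise has to depend on the data. Fix $\epsilon,$ a smoothing rate $\gamma\geq0,$ and a centered random variable $Z$ with finite positive variance. Suppose that $f(D)+S_\gamma(D)Z$ were $\epsilon-$DP and had variance within a constant factor of the optimum, for all $n$ and all bounded real statistics. By Corollary \ref{cor:variance}, the ratio $S_\gamma(D)^2/\EE[A^{(K)}(D)^2]$ would be bounded away from both zero and infinity.

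Let the records be bits, let $N$ be their sum, and let $D$ have $N=0.$ For $f=\mathbf{1}\{N=n\},$ the ratio is $e^{(\epsilon-2\gamma)(n-1)},$ which forces $\gamma=\epsilon/2.$ For $f=e^{\epsilon N/2},$ we have $A^{(k)}(D)=(e^{\epsilon/2}-1)e^{\epsilon\min(k,n-1)/2}.$ With $\gamma=\epsilon/2,$ the ratio is then at most $1/(n(1-e^{-\epsilon})),$ which tends to zero. This is a contradiction.
\end{remark}

\subsection{The Role of the Dimension} \label{sec:dimension}

The condition $p>d$ in Theorem \ref{thm:main} cannot be weakened. For a moment of order $r\leq d,$ uniform optimality is possible only against competitors with a smaller budget, and the next theorem shows that the critical ratio of budgets is $r/d.$ The proof of the first part applies the packing argument of \cite{hardt2010} at many scales at once.

\begin{theorem} \label{thm:dimension}
Suppose $1\leq r\leq d$ and $0<\lambda\leq1.$
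\begin{enumerate}
    \item[(a)] If $\lambda>r/d$ or $\lambda=1,$ then for every $C$ there are a set of datasets and a bounded statistic $f$ with values in $\rr^d$ for which the following holds. For every $\epsilon-$DP mechanism $M,$ biased or not, there are a dataset $D$ and an unbiased $\lambda\epsilon-$DP mechanism $M'$ such that $\norm{M(D)-f(D)}_{L^r}>C\norm{M'(D)-f(D)}_{L^r}.$
    \item[(b)] If $\lambda<r/d,$ then every bounded statistic has an unbiased $\epsilon-$DP mechanism $\widetilde M$ such that $\norm{\widetilde M(D)-f(D)}_{L^r}\leq C\norm{M'(D)-f(D)}_{L^r}$ for every $D$ and every unbiased $\lambda\epsilon-$DP mechanism $M'.$ The constant $C$ depends only on $d,$ $r,$ and $\lambda.$
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), we may use the maximum norm, since all norms on $\rr^d$ are equivalent. Fix a large integer $j,$ let $t_i=(e^{-\epsilon i}/2)^{1/d}/3,$ and choose an integer $G\geq1/t_j.$ Let $V=\{0,1/G,\dots,(G-1)/G\}^d.$ The records are elements of $V\times\{0,1\},$ and $n=jG^d.$ Let $D_0$ contain $j$ copies of $(\bv,0)$ for each $\bv\in V,$ and obtain $D_{\bv,i}$ from $D_0$ by changing $i$ copies of $(\bv,0)$ to $(\bv,1).$ The datasets $D_{\bv,j}$ are at distance $2j$ from one another. We may thus define $f(D)=\bv$ if $h(D,D_{\bv,j})<j,$ and $f(D)=\boldsymbol{0}$ if there is no such $\bv.$

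First we construct a competitor $M_{\bv}$ for each $\bv\in V.$ Let $\epsilon'=\lambda\epsilon,$ $b=8d/\epsilon',$ and
\begin{align*}
    \alpha(D)=\tfrac12\exp\big(-\epsilon'\,(j-1-h(D,D_{\bv,j}))_+\big).
\end{align*}
The mechanism outputs $\bv$ with probability $1-\alpha(D).$ For each coordinate vector $\boldsymbol{e}_i,$ it outputs $\bv\pm b\boldsymbol{e}_i$ with probability $\alpha(D)/(2d)\pm(f(D)-\bv)[i]/(2b).$ Its mean is $f(D).$

Two neighbors are either both within distance $j-1$ of $D_{\bv,j},$ or both at distance at least $j-1.$ In the first case, $f=\bv$ at both, and $\alpha$ changes by a factor of at most $e^{\epsilon'}.$ So does $1-\alpha,$ because $\alpha\leq1/2.$ In the second case, $\alpha=1/2$ at both, and the probabilities of the points $\bv\pm b\boldsymbol{e}_i$ lie between $(1-\epsilon'/4)/(4d)$ and $(1+\epsilon'/4)/(4d).$ Hence $M_{\bv}$ is well defined and $\epsilon'-$DP, and
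\begin{align} \label{eq:competitor}
    \EE\norm{M_{\bv}(D_{\bv,j})-\bv}^r=\tfrac12\,b^re^{-\lambda\epsilon(j-1)}.
\end{align}

Now let $M$ be $\epsilon-$DP, and let $\bv$ be uniformly distributed on $V.$ For $0\leq i\leq j,$ any ball of radius $t_i$ contains at most a fraction $(3t_i)^d=e^{-\epsilon i}/2$ of $V.$ Comparing $D_{\bv,i}$ with $D_0$ through (\ref{eq:group}) gives $P(\norm{M(D_{\bv,i})-\bv}\leq t_i)\leq1/2.$ Comparing $D_{\bv,i}$ with $D_{\bv,j}$ then gives $P(\norm{M(D_{\bv,j})-\bv}>t_i)\geq e^{-\epsilon(j-i)}/2.$ Therefore
\begin{align} \label{eq:packing}
    \EE\norm{M(D_{\bv,j})-\bv}^r\geq\frac12\sum_{i=0}^j(t_i^r-t_{i+1}^r)\,e^{-\epsilon(j-i)}=c\,e^{-\epsilon j}\sum_{i=0}^je^{\epsilon i(1-r/d)},
\end{align}
where $c>0$ does not depend on $j.$ The same bound holds for some fixed $\bv\in V.$ The right side of (\ref{eq:packing}) is at least $ce^{-\epsilon jr/d},$ and it equals $c(j+1)e^{-\epsilon j}$ when $r=d.$ Under the assumption of (a), its ratio to (\ref{eq:competitor}) tends to infinity with $j.$

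For (b), choose $p$ with $d<p<r/\lambda,$ and let $\widetilde M$ be the mechanism of Theorem \ref{thm:additive} with $\tA=A.$ Let $s=\norm{M'(D)-f(D)}_{L^r}.$ Applying (\ref{eq:lower1}) with budget $\lambda\epsilon$ and $\ell(t)=t^r$ gives $A^{(k)}(D)\leq3\epsilon s\,e^{\lambda\epsilon k/r}.$ By Lemma \ref{lem:geom}$(iii),$ $\norm{A^{(K)}(D)}_{L^p}\leq3\epsilon s\,(1-\lambda p/r)^{-1/p}.$ Theorem \ref{thm:additive} now bounds the $L^p$ error of $\widetilde M,$ and hence its $L^r$ error, by $Cs.$
\end{proof}

\subsection{Approximate DP and Log-Concave Mechanisms} \label{sec:approx}

When $\delta>0,$ no positive lower bound at a single dataset holds for all unbiased mechanisms. Given $D_0,$ consider the mechanism that outputs $f(D_0)+(f(D)-f(D_0))/\delta$ with probability $\delta,$ and $f(D_0)$ otherwise. It is unbiased and $(0,\delta)-$DP, and it has no error at $D_0.$ Such behavior is excluded if the output is log-concave conditional on the data, which is the class advocated by \cite{cumings2022}. In that class smooth sensitivity is again necessary.

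We use two facts from \citet[Lemmas 5.5 and 5.7]{lovasz2007}. If $Y$ is a real log-concave random variable with standard deviation $s>0,$ then its density is at most $1/s,$ and $P(\lvert Y-\EE Y\rvert>ts)\leq e^{1-t}$ for $t>1.$ The second fact is trivially true when $s=0.$

\begin{theorem} \label{thm:logconcave}
Suppose $M$ is $(\epsilon,\delta)-$DP and unbiased for $f,$ and that $M(D)$ is log-concave for every $D.$ If $L\geq2$ and $\delta\leq\epsilon^2e^{-L}/4,$ then for every $D,$
\begin{align} \label{eq:logconcave}
    \norm{M(D)-f(D)}_{L^2}\geq\frac{S_\gamma(D)}{32(L+3)\,\epsilon},\qquad\text{where }\gamma=\frac{2\epsilon\log(4L+12)}{L}.
\end{align}
In particular, there are $c,C>0,$ depending only on $d,$ such that the following holds when $\delta\leq c\epsilon^2.$ The pure $\epsilon-$DP mechanism $\widetilde M$ of Theorem \ref{thm:additive}, with $p=d+1$ and $\tA=A,$ satisfies $\norm{\widetilde M(D)-f(D)}_{L^2}\leq C\norm{M(D)-f(D)}_{L^2}$ for every $D.$
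\end{theorem}
\begin{proof}
Fix a linear functional $\phi$ of norm one. The variable $Y_D=\phi(M(D))$ is log-concave with mean $\phi(f(D)).$ Let $s(D)$ be its standard deviation.

Suppose $h(D,D')\leq L/\epsilon.$ Iterating the definition of DP gives $P(Y_{D'}\in B)\leq e^L(P(Y_D\in B)+\delta/\epsilon)$ for every Borel set $B,$ so
\begin{align*}
    P\big(\lvert Y_{D'}-\phi(f(D))\rvert>(L+3)s(D)\big)\leq e^{-2}+1/4<1/2.
\end{align*}
The bound on the density of $Y_{D'}$ then implies $s(D')\leq(4L+12)s(D).$ For arbitrary $D',$ we split a shortest path from $D$ into blocks of at most $\lfloor L/\epsilon\rfloor$ steps. Since $\lfloor L/\epsilon\rfloor\geq L/(2\epsilon),$ this gives
\begin{align} \label{eq:scale}
    s(D')\leq(4L+12)\,e^{\gamma h(D,D')}s(D).
\end{align}

Next, let $D',D''$ be neighbors, let $\mu',\mu''$ be the distributions of $Y_{D'},Y_{D''},$ and let $\xi=\lvert\phi(f(D'')-f(D'))\rvert.$ As measures,
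\begin{align*}
    \lvert\mu''-\mu'\rvert\leq2\epsilon\mu'+(\mu'-e^\epsilon\mu'')_++(\mu''-e^\epsilon\mu')_+.
\end{align*}
The last two measures each have mass at most $\delta,$ and they are at most $\mu'$ and $\mu'',$ respectively. Integrating $\lvert y-\phi(f(D'))\rvert$ and using the Cauchy--Schwarz inequality gives
\begin{align*}
    \xi\leq2\epsilon s(D')+\sqrt\delta\,\big(s(D')+s(D'')+\xi\big).
\end{align*}
We have $s(D'')\leq(4L+12)s(D'),$ and the assumptions on $L$ and $\delta$ give $(4L+13)\sqrt\delta\leq4\epsilon$ and $\sqrt\delta\leq1/4.$ Thus $\xi\leq8\epsilon s(D').$ Combine this with (\ref{eq:scale}) and $s(D)\leq\norm{M(D)-f(D)}_{L^2},$ and take the supremum over $\phi,$ $D',$ and $D''.$ This proves (\ref{eq:logconcave}).

For the last claim, choose $L,$ depending only on $d,$ so that $\gamma\leq\epsilon/(2p).$ Lemma \ref{lem:geom}$(iii)$ gives $\norm{A^{(K)}(D)}_{L^p}\leq2S_\gamma(D).$ Since $p\geq2,$ the claim follows from Theorem \ref{thm:additive} and (\ref{eq:logconcave}).
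\end{proof}

\begin{remark}
Laplace noise is used with a smoothing rate of order $\epsilon/\log(1/\delta)$ when $d$ is fixed. Taking $L=\log(\epsilon^2/(4\delta))$ in (\ref{eq:logconcave}) shows that, for fixed $\epsilon,$ no log-concave mechanism can improve on this rate by more than a factor of order $\log\log(1/\delta).$
\end{remark}

\section{DP Location and Regression Estimators} \label{sec:depth}

Let $\Theta\subset\rr^d$ be a bounded feasible set, and consider either halfspace depth \citep{tukey1975} or regression depth \citep{rousseeuw1999}. Let $\Omega(k,D)$ be the set of points in $\Theta$ with depth at least $k,$ and let $m(D)$ be the largest depth in $\Theta.$ Let $f(D)$ be any point in the convex hull of $\Omega(m(D),D),$ so that $f$ is a Tukey median or a deepest regression. \cite{cumings2022} bounds the sensitivity of these estimators by the diameters of depth contours and obtains approximate DP mechanisms. The same diameters can be used in Theorem \ref{thm:additive}.

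\begin{corollary} \label{cor:depth}
For each $p>d,$ the Tukey median and the deepest regression have unbiased pure $\epsilon-$DP releases $\widetilde M$ such that
\begin{align*}
    \norm{\widetilde M(D)-f(D)}_{L^p}\leq\frac{C}{\epsilon}\,\big\lVert\diam\,\Omega(m(D)-2K-2,D)\big\rVert_{L^p},
\end{align*}
where $C$ depends only on $d$ and $p.$ Every unbiased $\epsilon-$DP release $M$ satisfies $\norm{M(D)-f(D)}_{L^2}\geq e^{-\epsilon n/2}\,\diam f(\DD)/6$ at every dataset.
\end{corollary}
\begin{proof}
Both depths are minima of counts of records, so a substitution changes the depth of each point, and hence $m,$ by at most one. For neighbors $D,D'$ and any integer $i,$ this gives $\Omega(m(D)-i,D)\subset\Omega(m(D')-i-2,D').$ It follows that $\tA^{(k)}(D)=\diam\,\Omega(m(D)-2k-2,D)$ is a sensitivity bound, so Theorem \ref{thm:additive} applies. The second claim is (\ref{eq:lower1}) with $k=n$ and $\ell(t)=t^2,$ because $\omega^{(n)}(D)\geq\diam f(\DD)/2.$
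\end{proof}

Thus, if the error is to stay bounded at even one dataset, the range of the estimator can grow at most exponentially in $n.$ By Theorem \ref{thm:logconcave}, the same is true for log-concave approximate DP mechanisms with small $\delta.$ The exponential growth observed by \cite{cumings2022} is therefore the fastest kind possible in that class. For the univariate median, Corollary \ref{cor:variance} identifies the exact exponent under pure DP.

\begin{example} \label{ex:median}
Let $n=2l+1$ and $\Theta=[-B,B].$ Let $x_{(i)}$ be the order statistics of the records after clipping to $\Theta,$ with $x_{(i)}=-B$ for $i\leq0$ and $x_{(i)}=B$ for $i>n.$ For the median $f(D)=x_{(l+1)},$ \cite{nissim2007smooth} show that $A^{(k)}(D)=\max_{0\leq t\leq k+1}(x_{(l+1+t)}-x_{(l+t-k)}).$ This lies between $W_k/2$ and $W_k,$ where $W_k=x_{(l+k+2)}-x_{(l-k)}.$ At every dataset, the optimal variance is therefore of order $\EE[W_K^2]/\epsilon^2.$

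Consider the dataset $\{i/n\}_{i=1}^n,$ with $B\geq1$ and $\epsilon n\geq1.$ Here $W_k=(2k+2)/n$ for $k<l,$ and $W_k=2B$ for $k\geq l.$ Hence
\begin{align*}
    \inf_M\Var\,M(D)\;\asymp\;\frac{1}{\epsilon^4n^2}+\frac{B^2e^{-\epsilon n/2}}{\epsilon^2},
\end{align*}
where the infimum is over unbiased $\epsilon-$DP mechanisms. The bound $B$ affects the optimal variance by at most a constant factor exactly when $B=O(e^{\epsilon n/4}/(\epsilon n)).$

The first term shows that an unbiased release of the median must have error of order at least $1/(\epsilon^2n),$ even though the modulus $\omega^{(k)}(D)$ is only $k/n$ for $k\leq l.$ The extra factor of $1/\epsilon$ comes from requiring the mean to be the median exactly. Suppose $b=\lceil1/\epsilon\rceil\leq l,$ and let $f$ instead be the average of the central $2b+1$ order statistics, which is a trimmed mean of the kind used by \cite{bun2019average}. This statistic equals the median at the dataset above, and it satisfies $A^{(k)}(D)\leq W_{k+b}/(2b+1).$ By Lemma \ref{lem:geom}$(i)$ and Corollary \ref{cor:variance}, it can be released with variance $O(1/(\epsilon n)^2+B^2e^{-\epsilon n/2}).$
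\end{example}

\section{Discussion} \label{sec:discussion}

This paper determines, up to a constant factor, the accuracy with which any bounded real statistic can be released without bias under pure DP at each dataset, and it gives one mechanism that attains this accuracy everywhere. The answer depends on the same local sensitivities as smooth sensitivity, but the variance is governed by a geometrically weighted average of their squares rather than by a weighted maximum.

We have not optimized the constants, and those in Lemma \ref{lem:privacy} are large, so we do not claim that Algorithm \ref{alg:trim} improves on existing mechanisms in small samples. Finding the best constant in Corollary \ref{cor:variance}, and its dependence on $\epsilon$ when $\epsilon$ is large, would be useful in practice. Our results also do not make the numbers $A^{(k)}(D)$ easier to compute, and the mechanism in Corollary \ref{cor:depth} is optimal only to the extent that the contour diameters are tight bounds on them. Finally, Theorem \ref{thm:dimension} shows that for $d\geq2$ a curator may have to trade variance at one dataset against variance at another. Describing the attainable tradeoffs is an open problem.

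\end{document}
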